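# Exact Rate–Distortion Laws for Distributed Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $m$ workers must send for a server to minimize the sum of their smooth, strongly convex losses. In high dimension we find the exact exchange rate between bits and accuracy: at condition number $\kappa$, each halving of the error costs $\frac12\big(m+\sqrt{m^2+(m-1)(\kappa-1)^2/\kappa}\big)$ bits per coordinate. For two workers, we also find the exact contraction factor attainable with messages of $R$ bits per coordinate, for every $R$. The lower bounds apply to arbitrary randomized protocols with unlimited local computation.

## 1 Introduction

When training data are spread over several machines, accuracy has to be paid for in communication. A learner can send many coarse messages or a few precise ones, and it can spend local computation to make each message more useful. Many methods explore these options, and they often differ by constant factors in the bits they send. Deciding whether any of them is the best possible requires a limit that is sharp in its constants.

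Rate–distortion theory supplies such a limit when one party knows the vector to be described: in high dimension, halving the error costs one bit per coordinate. In distributed learning no party knows the vector. It is defined implicitly by all the losses together, and what a worker should say depends on what the others have said. We show that the problem still has a closed-form rate–distortion exponent.

Formally, worker $i\in\{1,\dots,m\}$ holds a function $f_i:\mathbb R^d\to\mathbb R$ that is $1$-strongly convex and $\kappa$-smooth. The workers write bits on a common board. A server reads the board and outputs an estimate $\hat\theta$ of

$$\theta^*=\arg\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^m f_i(\theta). \tag{1}$$

We ask how fast the best worst-case error decays with the number of bits per coordinate.

### 1.1 Prior work

Tsitsiklis and Luo [21] introduced the communication complexity of problem (1). For two workers they proved a lower bound of order $d\log(1/\varepsilon)$, and an upper bound larger by a factor of about $\kappa$. Korhonen and Alistarh [10] proved a lower bound of order $md\log(1/\varepsilon)$ for point-to-point communication and left the precise dependence on $\kappa$ open. Vempala, Wang and Woodruff [22] and Ghadiri et al. [6] treat regression and linear programming, with lower bounds governed by the bit length of the input.

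A second line of work captures the order of the dependence on $\kappa$ for restricted algorithms. Arjevani and Shamir [1] show that order $\sqrt\kappa\log(1/\varepsilon)$ rounds are needed under a span assumption, and they ask for multi-round bounds without it. The accelerated compressed method of Li et al. [11], as analyzed by He, Huang and Yuan [9], can be tuned to send order $d(m+\sqrt{m\kappa})\log(1/\varepsilon)$ numbers. The accompanying lower bounds in [9] assume a span condition and let the adversary choose the compressor.

Exact results are rarer. The closest to ours is due to Lin, Kostina and Hassibi [12]. For one worker sending $R$ bits per coordinate, they determine the optimal high-dimensional contraction factor within a class of quantized gradient descent methods. Safaryan, Shulgin and Richtárik [18] relate bits to variance for a single compressed vector. Sharp rates for interactive protocols are known for tasks that split into independent coordinates [2, 13]. Problem (1) does not split in this way, because the Hessians couple all the coordinates.

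### 1.2 Our setting

We place no restriction on the form of the messages or on local computation. We fix $m$, $\kappa$ and the number $B$ of bits per coordinate, and let $d\to\infty$. Our first result is that the minimax squared error is

$$\Theta\big(4^{-B/\Lambda}\big),\qquad\text{where}\qquad \Lambda=\frac12\left(m+\sqrt{m^2+(m-1)\frac{(\kappa-1)^2}{\kappa}}\right), \tag{2}$$

with implied constants independent of $B$. Accuracy $\varepsilon$ therefore costs $\Lambda\log_2(1/\varepsilon)+O(1)$ bits per coordinate. This settles the dependence on $\kappa$ and $m$ in the broadcast model, including the leading constant.

Our second result accounts for messages as well as bits. Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For two workers who send $n$ messages averaging $R$ bits per coordinate, the minimax squared error is $\Theta(\lambda(R)^n)$, where $\lambda(R)$ is the positive root of

$$\lambda^2=q^2\,(1-4^{-R})\,\lambda+4^{-R}. \tag{3}$$

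### 1.3 Outline and techniques

We exhibit a protocol and a distribution on instances that attain the same exponent. The protocol is a splitting method whose updates pass through an unbiased channel of asymptotically minimal rate. The distribution is on quadratics with randomly rotated Hessians, a type of instance also used in query lower bounds [20].

For the lower bounds, we attach to an arbitrary protocol a copy of our splitting method, driven by posterior means. Its residual variances obey a scalar recursion, and each reduction in variance has a precise price in information. To control the posteriors we insert a few extra messages, adapting the cleaning step of Girish, Sinha, Tal and Wu [7].

Section 2 defines the model and Section 3 states the results. Section 4 describes the optimal protocol and the least favorable distribution. Section 5 proves the theorems, with technical lemmas proved in the appendices, and Section 6 lists open questions.

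**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless marked otherwise, and $x_+=\max\{x,0\}$. The positive constants $c,C,c_1,c_2$ depend only on $m$ and $\kappa$. The symbols $o(\cdot)$ and $o_P(\cdot)$ refer to $d\to\infty$ with all other parameters fixed, the latter in probability.

## 2 Problem Formulation

We first specify the protocols and the resources charged to them, and then define the minimax error.

### 2.1 Communication protocol

All parties see a public random variable $\omega$, and each worker has independent private randomness. A protocol repeats two steps:

- the board and $\omega$ determine whether to stop and, if not, which worker writes next;
- that worker writes one bit, a measurable function of its loss, its private randomness, the board and $\omega$.

The length of the protocol is bounded, but the bound may depend on $d$ in any way. The final content of the board is the *transcript* $\Pi$, and $\hat\theta$ is a function of $(\omega,\Pi)$. A *message* is a maximal run of bits written by one worker. This model describes a parameter server whose broadcasts are free and whose uplink traffic is counted.

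### 2.2 Bit and information budgets

A protocol has *bit budget* $B$ if it never writes more than $Bd$ bits. It has *information budget* $B$ if

$$I(f_1,\dots,f_m;\Pi\mid\omega)\le Bd\log 2$$

for every distribution on the losses. A bit budget implies the same information budget. Worst-case mutual information is the measure of privacy used for single data points by Duchi, Jordan and Wainwright [5]. A lower bound under an information budget says how much the workers must reveal, however long they talk.

### 2.3 Minimax error

Given a class $\mathcal F$ of losses, define

$$\epsilon_d^*(B)=\inf_{\text{protocols}}\ \sup_{f_1,\dots,f_m\in\mathcal F}\ \mathbb E\|\hat\theta-\theta^*\|^2,$$

where the infimum is over protocols with bit budget $B$. We write $\epsilon_d^{\rm info}(B)$ for the same quantity under an information budget, so that $\epsilon_d^{\rm info}(B)\le\epsilon_d^*(B)$. We write $\epsilon_d^*(B,n)$ when the protocol has bit budget $B$ and sends at most $n$ messages.

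## 3 Optimal Rates and Tradeoffs

### 3.1 The family of loss functions

Throughout the paper $m\ge2$ and $\kappa>1$.

**Definition 1.** The class $\mathcal F$ consists of the $1$-strongly convex functions on $\mathbb R^d$ that have a $\kappa$-Lipschitz gradient and a minimizer in the unit ball.

After rescaling, this class contains the empirical risks of ridge regression and of $\ell_2$-regularized logistic regression. The excess value of the objective (1) lies between $\frac m2\|\hat\theta-\theta^*\|^2$ and $\frac{m\kappa}2\|\hat\theta-\theta^*\|^2$, so our theorems apply equally to excess risk.

### 3.2 Minimax error bounds under communication constraints

#### 3.2.1 Minimax errors under a total budget

**Theorem 1.** *Let $\Lambda$ be given by (2). There are constants $c,C$ such that for every $B>0$,*

$$c\,4^{-B/\Lambda}\ \le\ \liminf_{d\to\infty}\epsilon_d^{\rm info}(B)\ \le\ \limsup_{d\to\infty}\epsilon_d^*(B)\ \le\ C\,4^{-B/\Lambda}.$$

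*Moreover, under the distribution on quadratics in Section 4.2, every sequence of protocols with bit budget $B$ satisfies $\mathbb P\big(\|\hat\theta-\theta^*\|^2\le c\,4^{-B/\Lambda}\big)\to0$.*

**Corollary 1.** *Let $N_d(\varepsilon)$ be the least number of bits with which a protocol can guarantee $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability at least $2/3$ on every instance. For all $\varepsilon\in(0,1)$,*

$$\limsup_{d\to\infty}\left|\frac{N_d(\varepsilon)}d-\Lambda\log_2\frac1\varepsilon\right|\le C.$$

**Remarks.** As $\kappa\to1$ we have $\Lambda\to m$, the cost of every worker describing one vector. When $\kappa\gg m$ we have $\Lambda\approx\frac12\sqrt{(m-1)\kappa}$. For two workers, $\Lambda=(\sqrt\kappa+1)^2/(2\sqrt\kappa)$.

The lower bound uses only quadratics and counts only information. The upper bound covers all of $\mathcal F$ and counts actual bits. Neither distinction affects the exponent.

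#### 3.2.2 Minimax errors with a fixed number of messages

**Theorem 2.** *Let $m=2$ and let $\lambda(R)$ be given by (3). There are constants $c,C$ such that for every $R>0$ and $n\ge1$,*

$$c\,\lambda(R)^n\ \le\ \liminf_{d\to\infty}\epsilon_d^*(nR,n)\ \le\ \limsup_{d\to\infty}\epsilon_d^*(nR,n)\ \le\ C\,\lambda(R)^n.$$

*The upper bound is attained by alternating messages of $\lfloor Rd\rfloor$ bits. Under the distribution in Section 4.2, every sequence of protocols with these budgets has squared error above $c\lambda(R)^n$ with probability tending to one.*

**Corollary 2.** *For two workers and every $R\in(0,\infty)$, we have $\lambda(R)>\max\{q^2,4^{-R/\Lambda}\}$. Moreover, $\lambda(R)\to q^2$ as $R\to\infty$, and $\lambda(R)^{1/R}\to4^{-1/\Lambda}$ as $R\to0$.*

**Remarks.** The factor $q^2$ per message is that of unquantized Peaceman–Rachford splitting [8]. No protocol with $O(d)$-bit messages improves on it. This gives a multi-round bound of the kind requested in [1], with the exact rate.

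Corollary 2 also shows that no message size is optimal for both resources. For $\kappa=100$, the least possible cost of halving the error is $6.05$ bits per coordinate, and messages of one bit per coordinate achieve $6.60$. Four bits per coordinate give $\lambda\approx0.673$, against $q^2\approx0.669$.

## 4 Optimal Protocols and Least Favorable Distributions

The protocol and the distribution share their parameters. Set

$$Q=1-\frac m\Lambda,\qquad s=\frac m{\kappa-1},\qquad \alpha=\frac{1+Q}{2(m-1+s)},\qquad \gamma=\frac{1+Q}{2(1+s)},\qquad a=\alpha\gamma,$$

$$\mu=\frac m{1+\alpha}-(m-1),\qquad L=\frac m{1-\gamma}-(m-1).$$

**Lemma 1.** *We have $0<Q<1$, $0<\alpha\le\gamma<1$, $\mu>0$ and $L=\kappa\mu$. Furthermore,*

$$(m-1)a=Q\qquad\text{and}\qquad(1+Q)(\gamma-\alpha)=2(m-2)a. \tag{4}$$

*If $m=2$, then $\alpha=\gamma=q$.*

The results of this section are proved in Appendix A.

### 4.1 The optimal protocol

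The channel is a random spherical code [19]. As in the mechanisms of [5], its output lies on a sphere, and symmetry makes it unbiased up to a known scale.

**Proposition 1.** *Fix $R,U>0$. Using public randomness and $\lfloor Rd\rfloor$ bits, a worker holding a vector $u$ with $\|u\|\le U$ can describe a random vector $Z$ such that, for large $d$,*

$$\mathbb EZ=p_d\,u,\qquad \mathbb E\|Z\|^2\le p_d\|u\|^2+o(1),\qquad\|Z\|\le\|u\|+1.$$

*Here $p_d\in[0,1]$ does not depend on $u$, $p_d\to1-4^{-R}$, and the $o(1)$ term is uniform in $u$.*

The server keeps vectors $t_1,\dots,t_m$, initially zero. When worker $i$ is activated, it computes

$$y_i=-\sum_{l\ne i}t_l,\qquad x_i=\arg\min_x\Big\{\mu f_i(x)+\tfrac{m-1}2\|x\|^2-m\langle y_i,x\rangle\Big\},\qquad u=y_i-x_i-t_i. \tag{5}$$

It sends $u$ through the channel, using fresh randomness, and the server replaces $t_i$ by $t_i+Z$. The output is $\hat\theta=-\sum_it_i$.

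For $m=2$ and $Z=u$, this is Peaceman–Rachford splitting. Related methods include Point-SAGA [4], FedSplit [17] and random block fixed-point iterations [3]. Compression of differences appears in [15].

**Proposition 2.** *Fix $R$ and $n$, and run $n$ activations. Uniformly over instances:*

*(a) if the workers are chosen independently and uniformly at random, then $\mathbb E\|\hat\theta-\theta^*\|^2\le C\big(1-(1-4^{-R})/\Lambda\big)^n+o(1)$;*

*(b) if $m=2$ and the workers alternate, then $\mathbb E\|\hat\theta-\theta^*\|^2\le C\lambda(R)^n+o(1)$.*

### 4.2 The least favorable distribution

Round $\alpha d/(\alpha+\gamma)$ at random to an adjacent integer $k$, preserving the mean. Let $O$ be an independent Haar orthogonal matrix. Let $X_1,\dots,X_m$ be independent copies of

$$O\,\mathrm{diag}(\gamma I_k,\,-\alpha I_{d-k})\,O^\top.$$

These matrices satisfy

$$\mathbb EX_i=0,\qquad\|X_i\|\le1,\qquad X_i^2=aI+(\gamma-\alpha)X_i. \tag{6}$$

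Fix a unit vector $b$, and define

$$A_i=m(I-X_i)^{-1}-(m-1)I,\qquad f_i(\theta)=\frac1{2\mu}\langle\theta,A_i\theta\rangle-\langle b,\theta\rangle. \tag{7}$$

Every eigenvalue of $A_i$ equals $\mu$ or $L$. Hence $f_i\in\mathcal F$ and $\|\theta^*\|\le1$.

## 5 Proofs of the Minimax Rates

### 5.1 Reduction to a scalar recursion

Both lower bounds reduce to the following deterministic object.

**Definition 2.** A *flow* of length $J$ consists of positive numbers $F_i^j$, for $0\le j\le J$, and numbers $\nu_i^j\in[0,F_i^j)$, for $0\le j<J$, such that $F_1^0=\dots=F_m^0$ and

$$F_i^{j+1}=F_i^j-\nu_i^j+a\sum_{l\ne i}\nu_l^j. \tag{8}$$

Its *mass* and *cost* are

$$S^j=\sum_iF_i^j,\qquad K=\sum_{i,j}\log\frac{F_i^j}{F_i^j-\nu_i^j}.$$

One should think of $F_i^j$ as the server's uncertainty about the vector that worker $i$ would next send. Revealing an amount $\nu$ of it changes the inputs of the other workers, which creates new uncertainty $a\nu$ at each of them.

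**Lemma 2.** *(a) Every flow satisfies $S^J\ge S^0e^{-K/\Lambda}$.*

*(b) Suppose that $m=2$, that $\nu_1^j\nu_2^j=0$ for all $j$, and that $K\le JR\log4$. Then $S^J\ge S^0\lambda(R)^J$.*

See Appendix B for a proof. Each lower bound now takes three steps:

1. We construct a flow from the protocol.
2. We bound the cost of the flow by the information in the transcript.
3. We bound its final mass by the error of the protocol, and apply Lemma 2.

For the rest of this section the losses are drawn from (7), and $X=(X_1,\dots,X_m)$. We assume $\|\hat\theta\|\le1$, since projecting onto the unit ball cannot increase the error. Define the information density

$$\iota=\log\frac{\mathbb P(\Pi\mid X,\omega)}{\mathbb P(\Pi\mid\omega)}.$$

Its mean is $I(X;\Pi\mid\omega)$. Since $\mathbb Ee^{-\iota}\le1$, we have $\mathbb P(\iota<-x)\le e^{-x}$. An information budget $B$ therefore gives

$$\mathbb E\iota_+\le Bd\log2+1. \tag{9}$$

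Under a bit budget $B$ there are at most $2^{Bd}$ transcripts for each $\omega$, and $\iota\le-\log\mathbb P(\Pi\mid\omega)$. In that case

$$\mathbb P(\iota>Bd\log2+x)\le e^{-x}. \tag{10}$$

### 5.2 Proof of Theorem 1

For the upper bound, apply Proposition 2(a) with $R=B/n$. Let $d\to\infty$ and then $n\to\infty$, noting that $\big(1-(1-4^{-B/n})/\Lambda\big)^n\to4^{-B/\Lambda}$.

For the lower bound, fix a sequence of protocols with information budget $B$, and put $\delta=d^{-1/2}$.

#### 5.2.1 Constructing a flow

We first make the posteriors well behaved. Let $T$ be the maximal length of the protocol.

**Lemma 3.** *For large $d$, one can insert extra symbols after each bit so that the following holds. Let $\mathcal H_t$ be generated by $\omega$, the first $t$ original bits, and the symbols inserted after them.*

*(a) Given $\mathcal H_t$, the matrices $X_i$ are independent. From $\mathcal H_{t-1}$ to $\mathcal H_t$, only the conditional law of the writer's matrix changes.*

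*(b) $\mathrm{Var}(\langle Y,X_i\rangle\mid\mathcal H_t)\le\delta\|Y\|_F^2$ for all $i$, $t$ and all matrices $Y$.*

*(c) $\mathcal E:=\sum_i\mathbb E\big\|\mathbb E[X_i\mid\mathcal H_T]\big\|_F^2\le CB$.*

*(d) The extended transcript $\Pi^+$ has information density $\iota^+=\iota+o_P(d)$.*

See Appendix C for a proof.

Next we cut the protocol into a number of epochs that does not grow with $d$. Fix $\eta,\xi\in(0,1)$ and put $J=\lceil\eta^{-3}\rceil$. Let $\tau_0=0$. Let $\tau_{j+1}$ be the first $t>\tau_j$ at which some $\mathbb E[X_i\mid\mathcal H_t]$ is at Frobenius distance at least $\eta$ from its value at time $\tau_j$. If there is no such time, let $\tau_{j+1}=T$. Write

$$\mathcal G_j=\mathcal H_{\tau_j},\qquad M_i^j=\mathbb E[X_i\mid\mathcal G_j],\qquad D_i^j=M_i^{j+1}-M_i^j.$$

For $\mathcal G_j$-measurable vectors $v,w$, Jensen's inequality and Lemma 3(b) give

$$\mathbb E\big[\langle v,D_i^jw\rangle^2\mid\mathcal G_j\big]\le\mathbb E\big[\langle v,(X_i-M_i^j)w\rangle^2\mid\mathcal G_j\big]\le\delta\|v\|^2\|w\|^2. \tag{11}$$

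For $i\ne l$, conditional independence at both ends of an epoch gives

$$\mathbb E[D_i^jD_l^j\mid\mathcal G_j]=\mathbb E[(X_i-M_i^j)(X_l-M_l^j)\mid\mathcal G_j]=0. \tag{12}$$

Martingale increments are orthogonal, so $\sum_{i,j}\mathbb E\|D_i^j\|_F^2\le\mathcal E$. Only one posterior moves in the last step of an epoch, so for each $j$ at most one $\|D_i^j\|_F$ reaches $\eta$. Also, $\tau_J<T$ forces $\sum_{i,j}\|D_i^j\|_F^2\ge J\eta^2\ge1/\eta$. Consequently

$$\sum_j\mathbb E\|D_i^jD_l^j\|^2\le\eta^2\mathcal E\quad(i\ne l),\qquad\qquad\mathbb P(\tau_J<T)\le\eta\,\mathcal E. \tag{13}$$

We now run a splitting recursion on these increments. Put $t_i^0=0$, let $\chi_j$ be the indicator of the event $\sum_i\|t_i^j\|^2\le2\Lambda+1$, and set

$$y_i^j=b-\sum_{l\ne i}t_l^j,\qquad g_i^j=\chi_jD_i^jy_i^j,\qquad t_i^{j+1}=t_i^j+g_i^j.$$

The vectors $t_i^j$ and $y_i^j$ are $\mathcal G_j$-measurable. Because of the indicator and the bound $\|D_i^j\|\le2$, all these vectors have norm at most $C$. Define $\nu_i^j=\|g_i^j\|^2$, and define $F_i^j$ by (8), starting from $F_i^0=a+\xi$.

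By (6), the posterior variance of $X_iv$ is

$$W_i^j(v):=\mathbb E\big[\|(X_i-M_i^j)v\|^2\mid\mathcal G_j\big]=a\|v\|^2+(\gamma-\alpha)\langle v,M_i^jv\rangle-\|M_i^jv\|^2. \tag{14}$$

We show that $F_i^j-\xi$ tracks $W_i^j(y_i^j)$. The discrepancy comes from three kinds of terms:

$$e_i^j=-\sum_{k<j}\sum_{l\ne i}(M_i^k+D_i^k)\,g_l^k,\qquad\langle b,t_i^j\rangle,\qquad\langle t_i^j,t_l^j\rangle-\mathbf 1\{i=l\}\sum_{k<j}\nu_i^k. \tag{15}$$

Let $\zeta$ be the largest norm or absolute value of these terms over all $i$, $l$ and $j\le J$.

**Lemma 4.** *We have $\mathbb E\zeta^2\le C(1+\mathcal E)(\eta^2+J\delta)$. There is $c_1\in(0,1]$ such that on the event $\zeta\le c_1\xi$, for all $i$ and $j\le J$,*

$$\chi_j=1,\qquad M_i^jy_i^j=t_i^j+e_i^j,\qquad\big|F_i^j-\xi-W_i^j(y_i^j)\big|\le\xi/4. \tag{16}$$

*Proof.* The increments of the sequences (15) are sums of terms of the following types.

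- The terms $\langle b,g_i^k\rangle$ and $\langle t_i^k,g_l^k\rangle$ have conditional mean zero. By (11), their second moments are at most $C\delta$.
- The terms $M_i^kg_l^k$ have conditional mean zero. Applying (11) to each row of $M_i^k$ bounds their second moments by $C\delta\,\mathbb E\|M_i^k\|_F^2\le C\delta\mathcal E$.
- For $i\ne l$, we have $D_i^kg_l^k=\chi_kD_i^kD_l^ky_l^k$ and $\langle g_i^k,g_l^k\rangle=\chi_k\langle y_i^k,D_i^kD_l^ky_l^k\rangle$. These have conditional mean zero by (12). By (13), their second moments sum over $k$ to at most $C\eta^2\mathcal E$.

The sequences (15) are therefore martingales, and Doob's inequality gives the bound on $\mathbb E\zeta^2$.

We prove (16) by induction on $j$. Suppose that $\chi_k=1$ for all $k<j$. For such $k$,

$$\big(M_i^{k+1}y_i^{k+1}-t_i^{k+1}\big)-\big(M_i^ky_i^k-t_i^k\big)=M_i^{k+1}(y_i^{k+1}-y_i^k)=e_i^{k+1}-e_i^k.$$

Since $M_i^0=0$, the second claim follows. The definition of $\zeta$ then gives

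$$\|y_i^j\|^2=1+\sum_{l\ne i}\sum_{k<j}\nu_l^k+O(\zeta),\qquad\langle y_i^j,M_i^jy_i^j\rangle=O(\zeta),\qquad\|M_i^jy_i^j\|^2=\sum_{k<j}\nu_i^k+O(\zeta),$$

with constants depending only on $m$ and $\kappa$. Substituting in (14) yields the third claim if $c_1$ is small enough.

In particular, $S^j>0$. By (8) and (4), $S^j=m(a+\xi)-(1-Q)\sum_{i}\sum_{k<j}\nu_i^k$. The double sum is thus at most $\Lambda(a+\xi)\le2\Lambda$. Hence $\sum_i\|t_i^j\|^2\le2\Lambda+m\zeta$, and $\chi_j=1$ provided that $c_1\le1/m$. ∎

Let $\mathcal A$ be the event that $\zeta\le c_1\xi$ and $\tau_J=T$. By Lemma 4 and (13),

$$\limsup_{d\to\infty}\mathbb P(\mathcal A^c)\le C(1+B)\,\eta/\xi^2. \tag{17}$$

#### 5.2.2 Bounding the cost by the information

The sharp constant comes from the next lemma, proved in Appendix D. For orthonormal vectors $v_1,\dots,v_r$ and a symmetric matrix $Y$, let $h_k$ be the distance from $v_k$ to $\mathrm{span}\{v_l,Yv_l:l<k\}$.

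**Lemma 5.** *Let $v_1,\dots,v_r$ be fixed, with $d\ge4r$. If the law of $Y$ is invariant under orthogonal conjugation, then $\mathbb E\prod_{k=1}^rh_k^{-(d-2r)}\le d^{r^2}$.*

**Lemma 6.** *On $\mathcal A$, outside an event of probability $o(1)$, the arrays $(F,\nu)$ form a flow with cost $K\le2\iota_+/d+o_P(1)$.*

*Proof.* Put $r=3J$. Fix a worker $i$ and drop its index. Apply Gram–Schmidt to the list

$$y^0,\ M^0y^0,\ g^0,\ y^1,\ M^1y^1,\ g^1,\ \dots,\ g^{J-1}$$

to obtain orthonormal vectors $v_1,\dots,v_r$. At a degenerate step, choose a new orthogonal unit vector by a fixed measurable rule. Then $v_1,\dots,v_{3j+2}$ are $\mathcal G_j$-measurable, and $v_{3j+3}$ is $\mathcal G_{j+1}$-measurable. Let $h_{i,k}$ be the distances defined by these vectors and $Y=X_i$.

Fix $j$, and write $v=v_{3j+3}$ and $u=(X_i-M^j)y^j$. The vector $u$ lies in $\mathrm{span}\{v_l,X_iv_l:l\le3j+2\}$. By (6) and (14),

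$$\|u\|^2-W^j(y^j)=\big\langle(\gamma-\alpha)y^j-2M^jy^j,\ (X_i-M^j)y^j\big\rangle. \tag{18}$$

On $\mathcal A$ we also have

$$\nu^j-\langle v,g^j\rangle^2=\sum_{k\le3j+2}\langle v_k,D^jy^j\rangle^2,\qquad\langle v,u\rangle-\langle v,g^j\rangle=\langle v,(X_i-M^{j+1})y^j\rangle.$$

All three right-hand sides are $o_P(1)$, by (11) at time $j$ or $j+1$. Together with (16), this shows that on $\mathcal A$,

$$\langle v,u\rangle^2=\nu^j+o_P(1),\qquad\|u\|^2\le F^j-\tfrac34\xi+o_P(1).$$

Outside an event of probability $o(1)$, we thus have $\|u\|^2\le F^j$ and $F^j-\nu^j\ge\xi/2$. Hence $(F,\nu)$ is a flow, and

$$h_{i,3j+3}^2\le1-\frac{\langle v,u\rangle^2}{F^j}=\frac{F^j-\nu^j}{F^j}\,\big(1+o_P(1)\big).$$

All the distances are at most one, and $J$ is fixed. Therefore $K\le\sum_{i,k}\log h_{i,k}^{-2}+o_P(1)$.

Now put $H=\prod_{i,k}h_{i,k}^{-(d-2r)}$. The orthonormal vectors are functions of $(\omega,\Pi^+)$. If $X$ were drawn independently of $(\omega,\Pi^+)$, Lemma 5 would bound the mean of $H$ by $d^{mr^2}$. Changing measure gives $\mathbb E[He^{-\iota^+}]\le d^{mr^2}$ under the true law.

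By Markov's inequality and Lemma 3(d), $\log H\le\iota+o_P(d)$. Multiply by $2/(d-2r)$. Since $\iota_+/d$ is bounded in probability by (9), the result follows. ∎

#### 5.2.3 Applying the flow inequality

The remaining lemma says that an accurate protocol leaves little mass. It is proved in Appendix E.

**Lemma 7.** *On $\mathcal A$, we have $S^J\le C\big(\|\hat\theta-\theta^*\|^2+\xi\big)+o_P(1)$.*

Combine Lemmas 2(a), 6 and 7 with the bound $S^0\ge ma$. On $\mathcal A$, outside an event of probability $o(1)$,

$$\|\hat\theta-\theta^*\|^2\ \ge\ c_2\exp\Big(-\frac{2\iota_+}{\Lambda d}\Big)-2\xi. \tag{19}$$

This inequality does not involve $\eta$. Letting $\eta\to0$ in (17) shows that, for every fixed $\xi$, it holds with probability tending to one.

The exponential in (19) is at most one. Taking expectations, and using Jensen's inequality and (9), we obtain

$$\liminf_{d\to\infty}\mathbb E\|\hat\theta-\theta^*\|^2\ge c_2\,4^{-B/\Lambda}-2\xi.$$

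Letting $\xi\to0$ proves the lower bound. Under a bit budget, (10) and (19) give the last assertion of the theorem with $c=c_2/2$. ∎

### 5.3 Proof of Theorem 2

The upper bound is Proposition 2(b). For the lower bound we repeat the preceding argument with $B=nR$, now taking the epochs to be the messages.

Put $J=n$ and $\tau_n=T$. For $0<j<n$, let $\tau_j$ be the time at which the $j$th message ends, or $T$ if there is no such message. These are stopping times, because the board and $\omega$ determine the next writer.

By Lemma 3(a), at most one of $D_1^j$ and $D_2^j$ is nonzero. Thus (11) and (12) hold as before, and (13) holds with $\eta=0$. The proofs of Lemmas 4, 6 and 7 use no other property of the epochs, so these lemmas apply, and $\mathbb P(\mathcal A)\to1$.

The resulting flow has $\nu_1^j\nu_2^j=0$. By Lemma 6 and (10), its cost is at most $nR\log4+o_P(1)$. Lemmas 2(b) and 7, with the continuity of $\lambda$, show that

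$$\|\hat\theta-\theta^*\|^2\ge c_2\lambda(R)^n-2\xi$$

with probability tending to one. Taking $\xi$ small completes the proof. ∎

### 5.4 Proof of Corollary 1

Take the constants $c,C$ of Theorem 1, with $C\ge1$. If $C4^{-B/\Lambda}=\varepsilon^2/4$, Markov's inequality shows that $Bd$ bits suffice for large $d$. If $c4^{-B/\Lambda}=\varepsilon^2$ and $B>0$, the last assertion of the theorem shows that $Bd$ bits do not suffice for large $d$. If this second value of $B$ is not positive, then $N_d(\varepsilon)\ge Bd$ trivially. Both values of $B$ differ from $\Lambda\log_2(1/\varepsilon)$ by a constant. ∎

### 5.5 Proof of Corollary 2

At $\lambda=q^2$, the left side of (3) minus the right side equals $-4^{-R}(1-q^4)<0$. Hence $\lambda(R)>q^2$. The limit as $R\to\infty$ is immediate from (3).

Appendix B shows that $\ell=-\log\lambda(R)$ solves $\ell=\varphi(R\log4-\ell)$. The function $\varphi$ is odd, increasing, and strictly concave on $[0,\infty)$, with $\varphi'(0)=(1-Q)/(1+Q)$. It follows that $0<\ell<\varphi'(0)(R\log4-\ell)$, which rearranges to $\ell<R\log4/\Lambda$. The ratio of the two sides tends to one as $R\to0$. ∎

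## 6 Discussion

We have determined the exact exponent relating communication to accuracy for smooth, strongly convex losses, with any number of workers. For two workers we have also determined the full tradeoff between messages and bits.

Several questions remain. For $m\ge3$, Proposition 2(a) is optimal in the limit of short messages, but we do not know the best contraction factor at a fixed message size. We also do not determine the constants in front of the exponentials, or how large $d$ must be for the limits to take hold. Some restriction on $d$ is needed for quadratic losses, since workers with roughly $d^2$ bits to spare can exchange a preconditioner [6].

Our protocol uses public randomness and searches an exponentially large codebook, so it would be useful to attain $\Lambda$ with efficient codes. Finally, our lower bounds remain valid when the server's broadcasts are charged, but the exact constant in that model is open.

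## A Achievability by Quantized Splitting

### A.1 Proof of Lemma 1

Since $\Lambda>m$, we have $0<Q<1$. It follows that $0<\alpha\le\gamma<1$ and $(m-1)\alpha<1$, and so $\mu=(1-(m-1)\alpha)/(1+\alpha)>0$.

By (2), $\Lambda(\Lambda-m)=(m-1)(\kappa-1)^2/(4\kappa)$. Hence

$$\frac{(1+Q)^2}{4Q}=1+\frac{m^2}{4\Lambda(\Lambda-m)}=1+\frac{s(m+s)}{m-1}=\frac{(1+s)(m-1+s)}{m-1},$$

which is the first identity in (4). The second follows from $1/\alpha-1/\gamma=2(m-2)/(1+Q)$.

Using $1+Q=(1+s)\gamma+(m-1+s)\alpha$, we find

$$\frac L\mu=\frac{(1+(m-1)\gamma)(1+\alpha)}{(1-\gamma)(1-(m-1)\alpha)}=\frac{(m+s)(\alpha+\gamma)}{s(\alpha+\gamma)}=\kappa.$$

If $m=2$, then $\alpha=\gamma$ and $\alpha^2=Q=1-4\sqrt\kappa/(\sqrt\kappa+1)^2=q^2$. ∎

### A.2 Proof of Proposition 1

Draw $2^{\lfloor Rd\rfloor-\lceil\sqrt d\rceil}$ independent uniform unit vectors publicly. The worker sends the index of the one, $v$, that has the largest inner product with $u$. With the other $\lceil\sqrt d\rceil$ bits it sends an independent unbiased rounding $\hat r$ of $\|u\|$ to a uniform grid on $[0,U]$.

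For $u\ne0$, invariance under the orthogonal maps fixing $u$ gives $\mathbb Ev=\rho_d\,u/\|u\|$, where $\rho_d$ is the expected largest first coordinate in the codebook. For fixed $x\in(0,1)$, the cap $\{v_1\ge x\}$ has measure $(1-x^2)^{d/2+o(d)}$. The largest first coordinate therefore converges in probability to $\sqrt{1-4^{-R}}$, and $\rho_d$ has the same limit.

Put $Z=\rho_d\hat rv$ and $p_d=\rho_d^2$. Then $\mathbb EZ=p_du$ and $\mathbb E\|Z\|^2=p_d(\|u\|^2+\mathrm{Var}\,\hat r)$. The grid spacing tends to zero, which gives the remaining claims. ∎

### A.3 Proof of Proposition 2

Let $\psi_i=\frac1m\big(\mu f_i+\frac{m-1}2\|\cdot\|^2\big)$. This function is $(1+\alpha)^{-1}$-strongly convex and $(1-\gamma)^{-1}$-smooth. Its convex conjugate $\psi_i^*$ is therefore $(1-\gamma)$-strongly convex and $(1+\alpha)$-smooth. In (5) we have $x_i=\nabla\psi_i^*(y_i)$.

Define $\mathcal T_i(y)=y-\nabla\psi_i^*(y)$. For $z=y-y'$ and $w=\mathcal T_i(y)-\mathcal T_i(y')$, the co-coercivity inequality for $\psi_i^*$ [16, Theorem 2.1.12] reads $\langle\gamma z-w,\alpha z+w\rangle\ge0$. With $\beta=(\gamma-\alpha)/2\in[0,\frac12)$, this is

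$$\|w\|^2-2\beta\langle w,z\rangle\le a\|z\|^2. \tag{20}$$

Put $t_i^*=(\mu\nabla f_i(\theta^*)-\theta^*)/m$. Then $\sum_it_i^*=-\theta^*$. The vector $y_i^*=-\sum_{l\ne i}t_l^*$ equals $\theta^*+t_i^*=\nabla\psi_i(\theta^*)$, so $\mathcal T_i(y_i^*)=t_i^*$.

Definition 1 gives $\|\nabla f_i(0)\|\le\kappa$. Hence $\|\theta^*\|\le\kappa$ and $\|t_i^*\|\le C$. Each $\mathcal T_i$ is Lipschitz and $\|Z\|\le\|u\|+1$, so during $n$ activations $\|u\|$ stays below a bound $U$ depending only on $(n,m,\kappa)$. Proposition 1 therefore applies.

Write $\Delta_i=t_i-t_i^*$, and put $z_i=-\sum_{l\ne i}\Delta_l$ and $w_i=\mathcal T_i(y_i)-t_i^*$. The pair $(z_i,w_i)$ satisfies (20), and worker $i$ has $u=w_i-\Delta_i$.

*(a)* Define

$$V_1=\sum_i\|\Delta_i\|^2,\qquad V_2=\sum_{i\ne l}\langle\Delta_i,\Delta_l\rangle,\qquad V=V_1+\beta V_2,$$

where the second sum is over ordered pairs. Since $V=(1-\beta)V_1+\beta\|\sum_i\Delta_i\|^2$, we have $\|\hat\theta-\theta^*\|^2\le mV_1\le2mV$.

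As a function of $\Delta_i$ alone, $V$ equals $\|\Delta_i\|^2-2\beta\langle\Delta_i,z_i\rangle$ plus a constant. By Proposition 1, the expected change in $V$ from activating worker $i$ is at most $o(1)$ plus $p_d$ times the change from replacing $\Delta_i$ by $w_i$. By (20), the latter change is at most

$$a\|z_i\|^2-\|\Delta_i\|^2+2\beta\langle\Delta_i,z_i\rangle.$$

Now $\sum_i\|z_i\|^2=(m-1)V_1+(m-2)V_2$ and $\sum_i\langle\Delta_i,z_i\rangle=-V_2$. Summing over $i$ and using (4) gives

$$(Q-1)V_1+\big(\beta(1+Q)-2\beta\big)V_2=-(1-Q)V.$$

A random activation thus multiplies $\mathbb EV$ by at most $1-p_d/\Lambda$, up to an additive $o(1)$. Initially $V\le C$, and part (a) follows.

*(b)* Here $\beta=0$ and $a=q^2$. Let $E_k$ be the value of $\mathbb E\|\Delta_i\|^2$ just after step $k$, for the worker active at that step. Let $E_{-1}$ and $E_0$ be the two initial values. The same calculation gives

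$$E_k\le(1-p_d)E_{k-2}+p_d\,q^2E_{k-1}+o(1).$$

By (3) and induction, $E_k\le C\lambda(R)^k+o(1)$. The final mean squared error is at most $2(E_n+E_{n-1})$, and $\lambda(R)\ge q^2$. ∎

## B Proof of Lemma 2

*(a)* Consider one step of the flow, and put $N=\sum_i\nu_i$. Interpolate linearly between $F^j$ and $F^{j+1}$, with parameter $x\in[0,1]$. Then

$$\dot F_i=aN-(1+a)\nu_i,\qquad\dot S=-(1-Q)N,\qquad F_i(x)\ge F_i^j-x\nu_i>0.$$

The cost of the step is

$$\sum_i\int_0^1\frac{\nu_i\,dx}{F_i^j-x\nu_i}\ \ge\ \int_0^1\sum_i\frac{\nu_i}{F_i(x)}\,dx.$$

Since $\sum_i1/F_i\ge m^2/S$,

$$(1+a)\sum_i\frac{\nu_i}{F_i}=aN\sum_i\frac1{F_i}-\sum_i\frac{\dot F_i}{F_i}\ \ge\ -\frac{am^2}{1-Q}\,\frac{\dot S}S-\sum_i\frac{\dot F_i}{F_i}.$$

Integrating and summing over the steps gives

$$(1+a)K\ge\frac{am^2}{1-Q}\log\frac{S^0}{S^J}+\sum_i\log\frac{F_i^0}{F_i^J}.$$

The initial values are equal, so the last sum is at least $m\log(S^0/S^J)$ by the arithmetic–geometric mean inequality. Finally, $am+1-Q=1+a$ by (4). Thus $K\ge\frac m{1-Q}\log(S^0/S^J)=\Lambda\log(S^0/S^J)$.

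*(b)* Here $a=Q=q^2$. Define

$$\varphi(z)=\log\frac{e^z+Q}{1+Qe^z},\qquad\text{so that}\qquad\varphi'(z)=\frac{1-Q^2}{1+Q^2+2Q\cosh z}.$$

The derivative is positive, even, and decreasing in $|z|$. Hence $\varphi$ is concave on $[0,\infty)$. For $w\ge0$, the function $x\mapsto\varphi(w+x)+\varphi(w-x)$ is even and nonincreasing on $[0,\infty)$, so

$$\varphi(z)+\varphi(z')\le2\varphi\big(\tfrac{z+z'}2\big)\qquad\text{whenever }z+z'\ge0. \tag{21}$$

Let $P=(F_1+QF_2)(F_2+QF_1)/(1+Q)^2$. Then $F_1F_2\le P\le S^2/4$, with equality throughout at $j=0$.

Consider a step in which only worker 1 is active; the other case is symmetric. Put $z=\log(F_1^j/F_2^j)$, $z'=\log(F_2^{j+1}/F_1^{j+1})$ and $w_j=(z+z')/2$. Since $F_1$ does not increase and $F_2$ does not decrease, $w_j\ge0$. The step preserves $F_2+QF_1$. Therefore

$$\log\frac{P^j}{P^{j+1}}=\varphi(z)+\varphi(z')\le2\varphi(w_j),\qquad 2w_j=2K_j+\log\frac{F_1^{j+1}F_2^{j+1}}{F_1^jF_2^j},$$

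where $K_j=\log(F_1^j/F_1^{j+1})$ is the cost of the step and the inequality is (21).

Put $\ell=\frac1{2J}\log(P^0/P^J)$. Summing the second relation shows that the average of the $w_j$ is at most $R\log4-\ell$. Summing the first and using concavity gives

$$\ell\le\varphi(R\log4-\ell).$$

The function $\ell\mapsto\ell-\varphi(R\log4-\ell)$ is strictly increasing. It vanishes at $\ell=-\log\lambda$ exactly when $\lambda(4^R\lambda+Q)=1+Q4^R\lambda$, which is equation (3). Hence $\ell\le-\log\lambda(R)$, and

$$S^J/S^0\ge\sqrt{P^J/P^0}=e^{-J\ell}\ge\lambda(R)^J.\qquad∎$$

## C Proof of Lemma 3

We use concentration on the rotation group [14, Section 5.3]. If $O$ is Haar distributed on $SO(d)$, $d\ge3$, and $h$ is $\ell$-Lipschitz in the Frobenius norm, then $\mathbb Ee^{h(O)-\mathbb Eh(O)}\le e^{C'\ell^2/d}$ for a universal constant $C'$.

In the definition of $X_i$ we may take $O\in SO(d)$, since diagonal matrices commute with sign changes. Given the rank $k$, the function $O\mapsto\langle Y,X_i\rangle$ is $2\|Y\|_F$-Lipschitz. Its mean given $k$ is $\mathrm{tr}(Y)\,\mathrm{tr}(X_i)/d$, a centered variable bounded by $2\|Y\|_F/\sqrt d$. With Hoeffding's lemma, this gives a universal $C_0$ such that

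$$\mathbb Ee^{\langle Y,X_i\rangle}\le e^{C_0\|Y\|_F^2/d}. \tag{22}$$

In particular, property (b) holds at $t=0$ for large $d$. Moreover, suppose that a law for $X_i$ has mean $M$. The Donsker–Varadhan inequality and (22), with $Y=dM/(2C_0)$, show that its KL divergence from the prior is at least $d\|M\|_F^2/(4C_0)$.

We now define the insertions. Suppose that worker $i$ has just written a bit. While the posterior covariance operator of $X_i$ has an eigenvalue above $\delta$, choose a corresponding eigenvector $Y$ with $\|Y\|_F=1$ by a fixed measurable rule, and let the worker write $\lfloor\langle Y,X_i\rangle/\sqrt\delta\rfloor$. Since $|\langle Y,X_i\rangle|\le\sqrt d$, this symbol takes at most $d$ values for large $d$. The original protocol ignores the inserted symbols.

Given $X$ and $\omega$, the probability of any partial transcript is a product of one factor for each worker. A new symbol changes only the factor of its writer. This proves (a). Property (b) holds by construction, provided that the insertions stop.

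After an inserted symbol, $\langle Y,X_i\rangle$ is confined to an interval of length $\sqrt\delta$, so its variance falls from more than $\delta$ to at most $\delta/4$. The posterior mean of $X_i$ therefore moves by at least $3\delta/4$ in conditional mean square. The posterior means are martingales with squared Frobenius norm at most $d$. The total number $N$ of inserted symbols thus has finite mean, and

$$\tfrac34\,\delta\,\mathbb EN\le\mathcal E.$$

The inserted symbols are functions of $(X,\omega,\Pi)$, so

$$\iota^+-\iota=-\log\mathbb P(\Pi^+\mid\Pi,\omega)\ge0.$$

Given $(\omega,\Pi)$, the possible strings of inserted symbols form a prefix-free set over an alphabet of size $d$. Hence $\mathbb E[\iota^+-\iota]\le\mathbb EN\log d$.

The final posterior is a product measure, and its expected divergence from the prior is $\mathbb E\iota^+$. The divergence bound above now gives

$$\mathcal E\le\frac{4C_0}d\,\mathbb E\iota^+\le4C_0B+\frac{16C_0\log d}{3\sqrt d}\,\mathcal E.$$

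For large $d$ this yields $\mathcal E\le8C_0B$, which is (c). It follows that $\mathbb E[\iota^+-\iota]=O(\sqrt d\log d)$, which gives (d). ∎

## D Proof of Lemma 5

By invariance, we may hold $Y$ fixed and let $v_1,\dots,v_r$ be a uniformly random orthonormal frame. We have $h_1=1$. For $k\ge2$, condition on $v_1,\dots,v_{k-1}$. Then $v_k$ is uniform on the unit sphere of their orthogonal complement, which has dimension $d-k+1$.

The projections of $Yv_1,\dots,Yv_{k-1}$ onto this complement lie in a subspace of dimension $k-1$. Hence $h_k^2$ is bounded below by a $\mathrm{Beta}\big(\frac{d-2k+2}2,\frac{k-1}2\big)$ variable, and

$$\mathbb E\big[h_k^{-(d-2r)}\mid v_1,\dots,v_{k-1}\big]\le\frac{\Gamma(r-k+1)}{\Gamma\big(r-k+1+\frac{k-1}2\big)}\cdot\frac{\Gamma\big(\frac{d-k+1}2\big)}{\Gamma\big(\frac{d-2k+2}2\big)}\le2d^{(k-1)/2}\le d^r.$$

Multiplying these conditional bounds proves the lemma. ∎

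## E Proof of Lemma 7

In this proof, a bar denotes conditional expectation given $\mathcal H_T$. Let $M_i$ and $W_i$ be the posterior mean and the variance form (14) at time $T$. On $\mathcal A$ they equal $M_i^J$ and $W_i^J$. Put

$$\hat x=\hat\theta/\mu,\qquad z_i=(I-X_i)^{-1}\hat x,\qquad\varrho=\sum_iz_i-(m-1)\hat x-b,\qquad\sigma^2=\mathbb E\big[\|\varrho\|^2\mid\mathcal H_T\big].$$

By (7), $\varrho=\frac1{m\mu}\sum_iA_i(\hat\theta-\theta^*)$. Hence $\|\varrho\|\le\kappa\|\hat\theta-\theta^*\|$.

We first show that $\|\varrho\|^2$ is close to $\sigma^2$. By (6), $(I-X_i)^{-1}$ is a fixed affine function of $X_i$. Thus $\varrho-\bar\varrho$ is a constant multiple of $\sum_iu_i$, where $u_i=(X_i-M_i)\hat x$. Expanding $\|\varrho\|^2$ produces three kinds of random terms, each with conditional variance at most $C\delta$:

- for $\langle\bar\varrho,u_i\rangle$, use Lemma 3(b);
- for $\langle u_i,u_l\rangle$ with $i\ne l$, condition also on $X_l$ and use Lemma 3(a) and (b);
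- for $\|u_i\|^2$, use identity (18) with $\hat x$ in place of $y^j$, and then Lemma 3(b).

Therefore

$$\sigma^2\le\kappa^2\|\hat\theta-\theta^*\|^2+o_P(1). \tag{23}$$

The vectors $z_i$ are conditionally independent, so

$$\sigma^2=\Big\|\sum_i\bar z_i-(m-1)\hat x-b\Big\|^2+\sum_i\mathbb E\big[\|z_i-\bar z_i\|^2\mid\mathcal H_T\big]. \tag{24}$$

The vector $(I-X_i)\bar z_i-\hat x$ equals $(I-X_i)(\bar z_i-z_i)$, so its conditional second moment is at most $4\sigma^2$. Separating its mean and variance gives

$$\|(I-M_i)\bar z_i-\hat x\|^2+W_i(\bar z_i)\le4\sigma^2. \tag{25}$$

Now work on $\mathcal A$, and put $x=b-\sum_it_i^J$. Then $y_i^J=x+t_i^J$, and (16) gives

$$(I-M_i)y_i^J-x=-e_i^J,\qquad\sum_iy_i^J-(m-1)x=b.$$

Let $w=x-\hat x$ and $w_i=y_i^J-\bar z_i$. Comparing the last display with (24) and (25), we find

$$\|(I-M_i)w_i-w\|\le\zeta+2\sigma,\qquad\Big\|\sum_iw_i-(m-1)w\Big\|\le\sigma.$$

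Since $-\alpha I\preceq M_i\preceq\gamma I$, we can eliminate the $w_i$ to obtain

$$\Big\|\Big(\sum_i(I-M_i)^{-1}-(m-1)I\Big)w\Big\|\le C(\zeta+\sigma).$$

The matrix in parentheses is at least $\big(\frac m{1+\alpha}-(m-1)\big)I=\mu I$. Hence $\|w\|$, and then every $\|w_i\|$, is at most $C(\zeta+\sigma)$.

The function $\sqrt{W_i}$ is a seminorm bounded by the Euclidean norm. By (25),

$$\sqrt{W_i(y_i^J)}\le\sqrt{W_i(\bar z_i)}+\|w_i\|\le C(\zeta+\sigma).$$

On $\mathcal A$ we have $\zeta^2\le\xi$, so (16) gives $S^J\le C(\sigma^2+\xi)$. Combining this with (23) proves the lemma. ∎
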